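# What Correlation Statistics and Freshness Are Worth for Fair Client Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Availability-Weighted PSP (AW-PSP) seeks fair participation in federated learning from two signals: low-order statistics of device availability, and the freshness of each client. We ask how much fairness each signal can guarantee when device failures are arbitrarily correlated.

Suppose a server selects the $m$ highest-scoring available clients out of $N$. A score may use all co-availability probabilities of up to $d$ clients, together with the client's last $K$ selection times. Put $R=\max\{1,N/(md^2)\}$. We determine the best worst-case factor by which the least-served client falls short of the max-min fair rate. It is $\Theta(R)$ for $K=0$ and $\Theta(1+(\ln R)/K)$ for every $K\ge1$, with leading constant exactly $1$ as $(\ln R)/K\to\infty$. One timestamp per client therefore replaces the loss by its logarithm. The separation also appears in the Gini coefficient. With statistics of any fixed order and no memory, it can tend to $1$ on instances where oldest-first selection keeps it at most $1/2+o(1)$.

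## 1 Introduction

A federated learning server can only choose among the devices that are online. Classic Probabilistic Synchronous Parallel (PSP), as used in [1], samples them uniformly. This disadvantages a client that is seldom online, and also a client that is online only when many others are.

Behfar and Mortier [1] address this with AW-PSP. It weights a client by its availability, its recovery probability and a penalty built from pairwise co-failures, and it ranks clients by availability times freshness. They report a participation Gini coefficient near $0.05$, against about $0.25$ for Classic PSP. Their experiments leave open (*i*) which ingredient can guarantee fairness, and (*ii*) whether a designer should invest in higher-order correlations or in a longer participation record.

We formalise these questions in §2 and give a selector, Freshness Weighted PSP, in §3. We then show in §4 that (*i*) it is optimal up to a constant factor for every population, budget, correlation order and record length; (*ii*) with memory, its leading constant is optimal too; and (*iii*) the failure of memoryless weighting can affect almost the whole population. Earlier work is discussed in §5, and all proofs are in Appendix A.

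## 2 The Problem

There are $N$ clients and a budget $1\le m\le N$. The available sets $A_1,A_2,\ldots\subseteq[N]$ are independent draws from a law $\mu$, which may correlate clients arbitrarily. In round $t$ the server selects $S_t\subseteq A_t$ with $|S_t|\le m$. Let $n_i(T)$ count the selections of client $i$ up to round $T$. Its *rate* is $x_i=\liminf_T\mathbb E\,n_i(T)/T$. Define

$$f(U)=\mathbb E\min\{m,|A\cap U|\},\qquad \lambda(\mu)=\min_{U\ne\emptyset}\frac{f(U)}{|U|}.$$

The *fair rate* $\lambda(\mu)$ is the largest rate that can be given to all clients at once, even with full knowledge of $\mu$ (Lemma 1).

**An example.** The following instance is Dughmi's [2, Lemma 3.20]. Take $m=1$ and fix a client $i$. Each set $\{j\}$ with $j\ne i$ has probability $1/N$, and so does $[N]$. The fair rate is $1/N$, but uniform sampling gives $i$ the rate $1/N^2$. Here the marginals expose $i$, since it is available half as often as the others. The issue is whether statistics can always do so.

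**Selectors.** The *$d$-profile* of $\mu$, for $d\ge1$, lists $\Pr(J\subseteq A)$ for all $1\le|J|\le d$. The *record* $h_j(t)$ lists the last $K$ rounds before $t$ in which $j$ was selected, padded with zeros.

A *$(d,K)$-selector* knows the $d$-profile. In round $t$ it draws a fresh independent seed $\omega_t$ and gives each $j\in A_t$ a score
$$g\bigl(t,A_t,\omega_t,j,h_j(t)\bigr),$$
where $g$ is arbitrary. It selects the $\min\{m,|A_t|\}$ highest scores, breaking ties by index. For $K=0$ this covers every randomised memoryless rule that fills its slots.

If AW-PSP's estimates are replaced by their population values, its sampling weights define a $(2,0)$-selector. Its availability-times-freshness ranking defines a $(2,1)$-selector.

**Fairness metrics.** The *loss* of a selector is
$$\sup_{\mu:\ \lambda(\mu)>0}\ \frac{\lambda(\mu)}{\min_i x_i}.$$
Let $\alpha(d,K)\ge1$ be the infimum of the loss over $(d,K)$-selectors. We also apply the Gini coefficient of [1] to expected counts:
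$$G=\limsup_{T\to\infty}\frac{\sum_{i,j}|\mathbb E\,n_i(T)-\mathbb E\,n_j(T)|}{2N\sum_i\mathbb E\,n_i(T)}.$$

## 3 Freshness Weighted PSP

Throughout, $R=\max\{1,N/(md^2)\}$, and $\eta\in(0,1/6]$ is a parameter.

### 3.1 Modeling Freshness

For $K\ge1$, let $\Delta_{j,1}\le\dots\le\Delta_{j,K}$ be the values $t-u$ for the entries $u$ of $h_j(t)$. The *blended age* of $j$ is
$$Y_j(t)=(1-\eta)\Delta_{j,K}+\frac{\eta}{K}\sum_{k=1}^K\Delta_{j,k}.$$
The first term makes a small $Y_j$ certify $K$ recent selections. The second makes every selection reduce $Y_j$ by a fixed proportion. Indeed, a selection replaces the largest age by $0$, after which all ages grow by one. As $Y_j\le\Delta_{j,K}$,
$$Y_j(t+1)\le\Bigl(1-\frac\eta K\,\mathbf 1\{j\in S_t\}\Bigr)Y_j(t)+1.\tag{1}$$

### 3.2 Modeling Correlation

Among the laws with the given profile, choose $\hat\mu$ with the largest fair rate $\hat\lambda$. It exists by compactness, and $\hat\lambda\ge\lambda(\mu)$. By Lemma 1 there is a distribution $\hat\Pi$ on orderings of $[N]$ such that, under $\hat\mu$, each client is among the first $m$ available with probability at least $\hat\lambda$.

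Following these orderings strictly may fail under the true law, so we soften them by sampling.

> **Probe$(U,\rho)$**, for $U\subseteq[N]$ and $0<\rho\le1$. Draw $\pi\sim\hat\Pi$ and $Z$ uniform on $(0,1)$. Flag each client independently with probability $\rho Z$. Rank the flagged members of $U$ first, in the order $\pi$, and then all other clients by index. Select the first $\min\{m,|A_t|\}$ available clients.

### 3.3 The Selection Rule

For $K\ge1$, put $\Lambda=\eta^{-K/\eta}$ and $M=\ln(6R\Lambda/\eta^2)/(1-3\eta)$.

> **Algorithm 1.** If $K=0$, run Probe$([N],1/R)$ in every round. If $K\ge1$, do one of the following in each round.
>
> - *Age round*, with probability $1-\eta$: select the available clients of largest blended age.
> - *Probe round*, with probability $\eta$: draw $Z'$ uniform on $(0,1)$ and run Probe$(\{j:Y_j(t)>M/(\hat\lambda Z')\},1)$.

A client's score depends only on its identity, its own record, the time and the seed, so this is a $(d,K)$-selector. Age rounds usually leave at most $md^2$ clients overdue. That is few enough for the profile to determine how to serve them. The threshold is random because the profile does not determine $\lambda(\mu)$.

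## 4 Evaluation

The evaluation is analytical and addresses three questions.

- **RQ1:** How fair can weighting by correlation statistics be?
- **RQ2:** What does freshness add?
- **RQ3:** Is the difference visible across the population?

### 4.1 The Least-Served Client

**Theorem 1.** *Let $1\le m\le N$ and $d\ge1$.*

*(a) $R/6\le\alpha(d,0)\le128R$.*

*(b) Let $K\ge1$ and $\ell=(\ln R)/K$. For every $\eta\in(0,1/6]$,*
$$\ell-5\ln(1+\ell)-27\ \le\ \alpha(d,K)\ \le\ (1+15\eta)\,\ell+312\,\eta^{-2}.$$
*Hence $\alpha(d,K)=\Theta(1+\ell)$, and $\alpha(d,K)=(1+o(1))\ell$ as $\ell\to\infty$, uniformly in all parameters.*

*(c) Algorithm 1 attains both upper bounds. Age rounds alone, which use no statistics, attain the upper bound in (b) with $N/m$ in place of $R$.*

For RQ1, Classic PSP has loss at most $N/m$, because each client is available with probability at least $\lambda(\mu)$. By (a), no memoryless use of pairwise statistics improves this worst case by more than a factor of $24$. Constant loss requires statistics of order $\Omega(\sqrt{N/m})$.

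For RQ2, order $\log(N/m)$ timestamps give constant loss with no statistics at all. For fixed $K$ and $N/m\to\infty$, statistics of order $(N/m)^{o(1)}$ do not improve even the leading constant. Statistics of order $(N/m)^c$, with $0<c<1/2$, multiply it by exactly $1-2c$.

### 4.2 Participation Inequality

*Oldest-first* is the rule that uses only age rounds, with $K=1$.

**Theorem 2.** *(a) For every $\mu$ with $\lambda(\mu)>0$, oldest-first has*
$$G\le1-\frac{N\lambda(\mu)}{2f([N])}.$$
*(b) Fix $d$ and $m$, and let $N\to\infty$. For every $(d,0)$-selector there is a law with $N\lambda(\mu)\ge(1-o(1))m$ on which that selector has $G\ge1-o(1)$.*

This answers RQ3. On the laws in (b), a server that knows $\mu$ achieves $G=o(1)$, and oldest-first achieves $G\le1/2+o(1)$. The memoryless selector gives almost all participation to a vanishing fraction of the clients.

### 4.3 Scope

Rounds are independent and the profile is exact. We do not model AW-PSP's finite estimation windows or its label-coverage step. For $K\ge1$, the lower bound uses the facts that slots are filled and that a score sees only its own client's record.

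The hard laws have rarely available clients. This is unavoidable: if every availability is at least $a$, uniform sampling loses at most $1/a$.

Computing $\hat\mu$ and $\hat\Pi$ may take exponential time, whereas the rule without statistics only sorts. We have not optimised the explicit constants, and we do not claim that the $1/2$ in Theorem 2 is sharp.

## 5 Related Work

Linial and Nisan [3] showed that, for $d=O(\sqrt N)$, intersections of up to $d$ out of $N$ events determine the probability of their union within a factor $\Theta(N/d^2)$. Theorem 1(a) is an analogue for selection, where one rule must serve every client under every consistent law. The use of Chebyshev polynomials comes from their work.

Dughmi [2] characterised the correlated laws that admit contention resolution, and proved a factor-$N$ lower bound for schemes that know nothing about the law. Lemma 1 is the same duality argument. Our hard laws modify his example so that it defeats both statistics and timestamps. Work on pairwise-independent contention resolution [4, 5] assumes limited independence, whereas our profile is arbitrary.

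In federated learning, FedLaAvg [6] selects oldest-first and bounds staleness by $\lceil N/m\rceil$ times a deterministic availability interval. F3AST [7] approaches optimal participation rates as the memory of its running averages grows without bound. Minimum separation [8] and age-based selection [9] have also been used to balance participation. Lemma 2 of [10] asserts that inverse-availability sampling equalises selection frequencies. Theorem 2(b) shows that this fails under general correlation between clients.

Ranking by the $K$-th last event comes from LRU-K caching [11], and exponential drift bounds are classical [12]. Das et al. [13] show that fair routers need per-flow state, in a different model. We know of no earlier bound that trades correlation order against participation memory.

## 6 Conclusion

Under arbitrarily correlated failures, the worst-case fairness of score-based selection rests mainly on its participation record. Statistics of order $d$ effectively divide the population by $d^2$, while $K$ timestamps take the logarithm of the remaining loss and divide it by $K$. The corresponding trade-off for arbitrary per-client state, or for availability correlated over time, remains open.

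## A Proofs of the Guarantees in Section 4

We write $\lambda=\lambda(\mu)$, and note that $\lambda\le\Pr(i\in A)\le1$ for each $i$. The law $\nu_p$ includes each client independently with probability $p$. Two laws with the same $d$-profile give the same mean to every polynomial of degree at most $d$ in the indicators $\mathbf 1\{j\in A\}$.

### A.1 The Fair Rate

**Lemma 1.** *(a) For weights $w_j\ge0$, the $\min\{m,|A|\}$ heaviest available clients have expected total weight at least $\lambda\sum_jw_j$.*

*(b) Some random ordering, independent of $A$, puts each client among the first $m$ available with probability at least $\lambda$.*

*(c) No rule has $\min_ix_i>\lambda$.*

*Proof.* The expected weight in (a) is $\int_0^\infty f(\{j:w_j>u\})\,du\ge\lambda\sum_jw_j$. Part (b) follows from (a) by the minimax theorem, applied to the game of orderings against clients. For (c), a set $U$ attaining $\lambda$ receives at most $f(U)=\lambda|U|$ expected selections per round. ∎

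### A.2 Guarantee for a Probe

**Lemma 2.** *If $|U|\le md^2/\rho$, then Probe$(U,\rho)$ selects each $i\in U$ with probability at least $\rho\hat\lambda/128$, under every law with the given profile.*

*Proof.* **Step 1: Condition on the ordering.** Fix $\pi$ and $A\ni i$. Let $r$ count the members of $A\cap U$ that precede $i$, and put $b=\rho r/m\le d^2$. Client $i$ is selected if it is flagged and fewer than $m$ of these $r$ clients are. By Markov's inequality, this has probability at least
$$\int_0^1\rho z(1-bz)_+\,dz\ \ge\ \frac\rho6\min\{1,b^{-2}\}.\tag{2}$$

**Step 2: Bound (2) below by a polynomial.** Let $k=\lceil d/2\rceil$. The Fejér kernel
$$F(\sin^2\phi)=\Bigl(\frac{\sin k\phi}{k\sin\phi}\Bigr)^2=1-\frac2{k^2}\sum_{u,v=1}^k\sin^2((u-v)\phi)$$
defines a polynomial $F$ of degree $k-1$. On $[0,1]$ we have $0\le F(z)\le\min\{1,1/(k^2z)\}$. Therefore
$$F(b/d^2)^2\le16\min\{1,b^{-2}\}.$$
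The inequality $|\sin j\phi|\le|j\sin\phi|$ also gives $F(z)\ge1-(k^2-1)z/3$. Since $k^2-1\le d^2/3$, we get $F(b/d^2)^2\ge(8/9)^2\ge3/4$ whenever $r<m$.

**Step 3: Change the law.** For fixed $\pi$, the function $Q_\pi(A)=\mathbf 1\{i\in A\}F(b/d^2)^2$ is a nonnegative polynomial of degree at most $2k-1\le d$. It has the same mean under $\mu$ and $\hat\mu$. It is at least $3/4$ when $i$ is among the first $m$ members of $A$. So the selection probability is at least
$$\frac\rho{96}\,\mathbb E_\pi\mathbb E_{\hat\mu}Q_\pi\ge\frac\rho{96}\cdot\frac34\hat\lambda.\qquad∎$$

Taking $U=[N]$ and $\rho=1/R$ proves the upper bound in Theorem 1(a).

### A.3 Upper Bound with Freshness

**Step 1: Bound an exponential potential.** Put $\theta=(1-3\eta)\lambda$ and
$$\Phi_t=\sum_je^{\theta Y_j(t)},\qquad\psi(y)=e^{\theta y}-e^{\theta(1-\eta/K)y}.$$
The function $\psi$ is nonnegative and increasing on $[0,\infty)$. For $v\ge1$ we have $v^{1-\eta/K}\le\eta v+\Lambda$, as one sees by separating $v\ge\Lambda$ from $v<\Lambda$. Hence $\psi(y)\ge(1-\eta)e^{\theta y}-\Lambda$.

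By (1), $\Phi_{t+1}\le e^\theta\bigl(\Phi_t-\sum_{j\in S_t}\psi(Y_j(t))\bigr)$. Applying Lemma 1(a) in age rounds gives
$$\mathbb E\Phi_{t+1}\le e^\theta\bigl[(1-(1-\eta)^2\lambda)\,\mathbb E\Phi_t+\lambda N\Lambda\bigr]\le e^{-\eta\lambda}\,\mathbb E\Phi_t+e\lambda N\Lambda.$$
Now $\Phi_1\le eN$ and $1-e^{-\eta\lambda}\ge\eta\lambda/2$. By induction, $\mathbb E\Phi_t\le6N\Lambda/\eta$ for all $t$.

**Step 2: Few clients are overdue.** Let $y=M/\lambda$ and $U_t=\{j:Y_j(t)>y\}$. Since $e^{\theta y}=6R\Lambda/\eta^2$, we have $\mathbb E|U_t|\le\eta N/R\le\eta md^2$. Thus
$$\Pr(|U_t|>md^2)\le\eta.\tag{3}$$

**Step 3: Overdue clients are served.** Fix $i$, and condition on a past with $|U_t|\le md^2$ and $Y_i(t)>(1+\eta)y$. The threshold $M/(\hat\lambda Z')$ lies in $[y,(1+\eta)y]$ exactly when
$$\frac{\lambda}{(1+\eta)\hat\lambda}\le Z'\le\frac\lambda{\hat\lambda}.$$
So with probability at least $\eta^2\lambda/(2\hat\lambda)$, round $t$ probes a subset of $U_t$ containing $i$. By Lemma 2, $i$ is selected with conditional probability at least $\eta^2\lambda/256$. Hence
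$$\Pr\bigl(|U_t|\le md^2,\ Y_i(t)>(1+\eta)y\bigr)\le\frac{256}{\eta^2\lambda}\Pr(i\in S_t).\tag{4}$$

**Step 4: Other clients were served recently.** Let $w=(1+\eta)y/(1-\eta)$ and $t>w$. If $Y_i(t)\le(1+\eta)y$, then $\Delta_{i,K}\le w$, so $i$ was selected at least $K$ times in $[t-w,t)$. Therefore
$$\Pr\bigl(Y_i(t)\le(1+\eta)y\bigr)\le\frac1K\sum_{t-w\le u<t}\Pr(i\in S_u).\tag{5}$$

**Step 5: Sum over rounds.** The events in (3)–(5) cover all outcomes. Summing over $w<t\le T$ gives
$$(1-\eta)(T-w)\le\Bigl(\frac wK+\frac{256}{\eta^2\lambda}\Bigr)\mathbb E\,n_i(T).$$
For $\eta\le1/6$ we have $\ln(6/\eta^2)+\eta^{-1}\ln(1/\eta)\le\eta^{-2}$. It follows that
$$\frac\lambda{x_i}\le\frac{1+\eta}{(1-\eta)^2(1-3\eta)}\,(\ell+\eta^{-2})+\frac{256}{\eta^2(1-\eta)}.$$
The first fraction on the right is convex in $\eta$, equals $1$ at $0$, and equals $3.36$ at $1/6$. It is therefore at most $1+15\eta$, which proves the upper bound in Theorem 1(b). The choice $\eta=(1+\ell)^{-1/3}/6$ gives $\ell+O((1+\ell)^{2/3})$.

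For age rounds alone, repeat the argument with $d=1$. Only Step 3 changes. There $i\in U_t$ and $|U_t|\le m$, so $i$ is selected whenever it is available, which has probability at least $\lambda$. This proves Theorem 1(c). ∎

### A.4 Laws with a Common Profile

**Lemma 3.** *For $0<\varepsilon\le1$ there are nonnegative measures $\beta^+,\beta^-$ on subsets of $[N]$, and a number $0\le\kappa\le\varepsilon/2$, such that:*

1. *$(\beta^+-\beta^-)\{B:B\supseteq J\}=\mathbf 1\{|J|=1\}$ for $1\le|J|\le d+1$;*
2. *$\beta^+\{B:j\in B\}=1+\kappa$ and $\beta^-\{B:j\in B\}=\kappa$ for every $j$;*
3. *$\beta^+$ has total mass at most $6d^2/\varepsilon$.*

*Proof.* Put $\delta=\varepsilon/(4d^2)$ and $P(p)=\mathsf T_d\bigl((1+\delta-2p)/(1-\delta)\bigr)$, where $\mathsf T_d$ is the Chebyshev polynomial. Take the points $\delta=p_0<\dots<p_d=1$ with $P(p_k)=(-1)^k$.

The Lagrange coefficients $c_k=\prod_{l\ne k}p_l/(p_l-p_k)$ have signs $(-1)^k$. They satisfy $\sum_kc_kp_k^r=\mathbf 1\{r=0\}$ for $0\le r\le d$. Using $\operatorname{artanh}z\le1.1z$ on $[0,1/2]$,
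$$\sum_k|c_k|=P(0)=\cosh\bigl(2d\operatorname{artanh}\sqrt\delta\bigr)\le\cosh(1.1\sqrt\varepsilon)\le1+\varepsilon.$$
Write $c_k^\pm$ for the positive and negative parts of $c_k$. Set $\beta^\pm=\sum_k(c_k^\pm/p_k)\nu_{p_k}$ and $\kappa=\sum_kc_k^-\le\varepsilon/2$. Properties 1 and 2 follow from $\nu_p\{B\supseteq J\}=p^{|J|}$. The mass of $\beta^+$ is at most $(1+\kappa)/\delta\le6d^2/\varepsilon$. ∎

For a sufficiently small $\gamma>0$ and each client $i$, define $\mu_i$ as a mixture of three kinds of round.

- For each $j\ne i$, a *solo round* of $j$ has probability $\gamma$, and $A=\{j\}$.
- A *group round* with $A=B$ has probability $\gamma\beta^+(B)$ if $i\in B$, and $\gamma\beta^-(B)$ otherwise.
- In all remaining rounds $A=\emptyset$.

For $1\le|J|\le d$, property 1 applied to $J\cup\{i\}$ gives
$$\mu_i\{A\supseteq J\}=\gamma\bigl(\mathbf 1\{|J|=1\}+\beta^-\{B\supseteq J\}\bigr).$$
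So all the $\mu_i$ have the same $d$-profile. Every client has availability $\gamma(1+\kappa)$, and each $j\ne i$ appears in a group round with probability $\gamma\kappa$. Serving the solo clients, and serving $i$ whenever it is available, shows that $\lambda(\mu_i)\ge\gamma$. We write $\Pr_i$ for probabilities under $\mu_i$.

**Lower bound in Theorem 1(a).** Take $\varepsilon=1$. A memoryless selector treats a given available set identically under every $\mu_i$. Hence
$$\sum_i\Pr\nolimits_i(i\in S_t)=\gamma\sum_B\beta^+(B)\sum_{i\in B}\Pr(i\in S_t\mid A_t=B)\le6\gamma md^2.$$
Some $i$ thus has rate at most $6\gamma md^2/N$ under $\mu_i$. Together with $\alpha\ge1$, this gives $\alpha(d,0)\ge R/6$. ∎

### A.5 Lower Bound with Freshness

The idea is that a recent record of $i$ could just as well have been produced by another client's solo rounds.

The bound is trivial unless $\ell>27$. So assume that $L=\ln R>27$ and $K\le L$. Put
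$$\varepsilon=L^{-3},\qquad\tau=L-5\ln L>0,\qquad\gamma=\tau/n.$$
Here the integer $n\ge K$ is large enough that the $\mu_i$ are defined and $N\gamma\le\varepsilon$.

Fix a selector and a round $t>n$, and let $W=\{t-n,\dots,t-1\}$. Call a selection of $i$ in round $t$ *early* if $i$ was selected at least $K$ times in $W$. In Steps 1–3 we condition on $\omega_t$ and on $A_t=B\ni i$. Both are independent of the past. The score of a pair $(j,h)$ is now fixed, and it is the same under every $\mu_i$.

**Step 1: Identify the rivals.** For $j\ne i$, let $W_j\subseteq W$ be the set of solo rounds of $j$. Call $j\in B\setminus\{i\}$ a *rival* if $|W_j|=K$. Rank the rivals by the scores of $(j,W_j)$, breaking ties by index.

A rival is *clean* if it appears in no group round of $W$. A client is always selected in its solo rounds, so the true record of a clean rival is $W_j$.

For a $K$-subset $h\subseteq W$, let $D_{i,h}$ be the event that fewer than $2m$ rivals outrank $(i,h)$. This event depends only on $(W_j)_{j\ne i}$. An early selection of $i$ implies one of the following.

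- **(I)** For some $K$-subset $h\subseteq W$, client $i$ is available throughout $h$ and $D_{i,h}$ holds.
- **(II)** There are at least $2m$ rivals, and more than $m$ of the top $2m$ are not clean.

To see this, take $h=h_i(t)$. If $D_{i,h}$ fails, the top $2m$ rivals all outrank $(i,h)$. Since $i$ is selected, at most $m-1$ of them are clean.

**Step 2: Bound (II).** Condition on $(W_j)_{j\ne i}$. Each remaining round of $W$ contains a given rival with probability $\gamma\kappa/(1-(N-1)\gamma)\le\gamma\varepsilon$. So each rival fails to be clean with probability at most $\varepsilon\tau$. Markov's inequality gives $\Pr_i(\mathrm{II})\le2\varepsilon\tau$.

**Step 3: Bound (I) by a change of measure.** Define a reference experiment $\Pr_0$. Independently, each round of $W$ is a solo round of $j$ with probability $\gamma$ for every $j\in[N]$, and is otherwise blank. This defines $W_i$ as well.

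Fix $h$ and a value of $(W_j)_{j\ne i}$ that occupies $k$ rounds, none of them in $h$. Values that meet $h$ are incompatible with $i$ being available throughout $h$. Then
$$\Pr\nolimits_i(\text{this value},\ i\text{ available throughout }h)=\gamma^{k+K}(1+\kappa)^K(1-(N-1)\gamma)^{n-k-K},$$
$$\Pr\nolimits_0(\text{this value},\ W_i=h)=\gamma^{k+K}(1-N\gamma)^{n-k-K}.$$
The ratio of the first to the second is at most $\exp(\kappa K+\tau/(1-\varepsilon))\le2e^\tau$. Thus
$$\Pr\nolimits_i(\mathrm I)\le2e^\tau\sum_h\Pr\nolimits_0(W_i=h,\ D_{i,h}).$$
The last sum is the $\Pr_0$-probability that $i$ is among the top $2m$ members of $\{j\in B:|W_j|=K\}$. Neither $\Pr_0$ nor this ranking depends on $i$. Therefore $\sum_{i\in B}\Pr_i(\mathrm I)\le4me^\tau$.

**Step 4: Remove the conditioning.** For $i\in B$ we have $\mu_i(B)=\gamma\beta^+(B)$. By Lemma 3 and $md^2=Ne^{-L}$,
$$
\begin{aligned}
\sum_i\Pr\nolimits_i(i\text{ is selected early in round }t)
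&\le\gamma\sum_B\beta^+(B)\bigl(4me^\tau+2\varepsilon\tau|B|\bigr)\\
&\le\gamma\bigl(24md^2e^\tau/\varepsilon+3\varepsilon\tau N\bigr)\le27\gamma N/L^2.
\end{aligned}
$$

**Step 5: Count the other selections.** In any $n$ consecutive rounds after round $n$, at most $K$ selections of $i$ are not early. These contribute a rate of at most $K/n=\gamma K/\tau$. So some $i$ has $x_i\le\gamma(K/\tau+27/L^2)$ under $\mu_i$. The loss is at least
$$\frac1{K/\tau+27/L^2}\ge\frac\tau K-\frac{27\tau^2}{K^2L^2}\ge\ell-5\ln(1+\ell)-27,$$
where we used $L\le(1+L/K)^K$. This completes Theorem 1. ∎

### A.6 The Gini Coefficient of Oldest-First

**Step 1: Ages have a geometric tail.** For an integer $w\ge0$, let $V_w(t)=\{j:\Delta_{j,1}(t)>w\}$. Then $V_{w+1}(t+1)=V_w(t)\setminus S_t$. Given the past, oldest-first selects $f(V_w(t))\ge\lambda|V_w(t)|$ members of $V_w(t)$ in expectation. Hence $\mathbb E|V_w(t)|\le N(1-\lambda)^w$ for $t>w$.

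**Step 2: Pass to rates.** Take any sequence of horizons along which $\mathbb E\,n_j(T)/T\to z_j$ for all $j$. Let $X=z_j$ for a uniformly random $j$. For $t>w$,
$$\Pr(j\in V_w(t))\ge1-\sum_{u=t-w}^{t-1}\Pr(j\in S_u).$$
Average over $t$ and sum over those $j$ with $wz_j<1$. This gives $\mathbb E(1-wX)_+\le(1-\lambda)^w$.

The left side is convex in $w$, and $(1-\lambda)^k(1-s\lambda)\le e^{-\lambda(k+s)}$ for $0\le s\le1$. So $\mathbb E(1-wX)_+\le e^{-\lambda w}$ for all real $w\ge0$.

**Step 3: Compare with an explicit law.** Let $X_*=\lambda/\Gamma$, where $\Gamma$ has density $ze^{-z}$ on $(0,\infty)$. Taking $w=1/u$ in Step 2 gives
$$\mathbb E\min\{X,u\}\ge u(1-e^{-\lambda/u})=\mathbb E\min\{X_*,u\}.$$
Apply this twice, with primes denoting independent copies:
$$\mathbb E\min\{X,X'\}\ge\mathbb E\min\{X_*,X_*'\}=\lambda\int_0^\infty(1-e^{-z})e^{-z}\,dz=\frac\lambda2.$$
The Gini coefficient of $(z_j)$ equals $1-\mathbb E\min\{X,X'\}/\mathbb EX$, and $\mathbb EX=f([N])/N$. This proves Theorem 2(a). ∎

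### A.7 The Gini Coefficient without Memory

**Step 1: Let a small group crowd the rounds.** Put $s=\lceil\ln N\rceil$, with $N$ large enough that $s\ge m$. For $H\subseteq[N]$ of size $\lceil\sqrt N\rceil$, let $\sigma_H$ be the law of $A'\cup A''$. Here $A'$ is a uniform $m$-subset of $[N]$, and $A''$ is an independent uniform $s$-subset of $H$.

Selecting $A'$ shows that $\lambda(\sigma_H)\ge m/N$. The numbers $a_J=\sigma_H\{A\supseteq J\}$ satisfy
$$\sum_{1\le|J|\le d}a_J^2\le\max_ja_{\{j\}}\sum_{1\le|J|\le d}a_J\le\frac{(m+s)^{d+1}}{|H|}=o(1).\tag{6}$$

**Step 2: Hide $H$ from the profile.** We use a standard consequence of hypercontractivity [14, Chapter 10]. For $0<p<1$ there is a constant $C(p,d)$, independent of $N$, such that
$$\|Q\|_{L^2(\nu_p)}\le C(p,d)\,\|Q\|_{L^1(\nu_p)}$$
for all polynomials $Q$ of degree at most $d$.

Let $p_k=(k+1)/(d+2)$ for $0\le k\le d$, and let $\bar\nu$ be the average of the $\nu_{p_k}$. For $Q$ of degree at most $d$, expand
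$$Q(A)=\sum_{|J|\le d}Q_J(p)\prod_{j\in J}(\mathbf 1\{j\in A\}-p).$$
Each $Q_J$ is a polynomial in $p$ of degree at most $d$. So $Q_J(0)$ is a linear combination of the $Q_J(p_k)$, with coefficients depending only on $d$. Also $\|Q\|^2_{L^2(\nu_p)}=\sum_JQ_J(p)^2(p(1-p))^{|J|}$. Consequently
$$\Bigl(\sum_JQ_J(0)^2\Bigr)^{1/2}\le C_d\|Q\|_{L^1(\bar\nu)}.$$
By Cauchy–Schwarz and (6), there is $\xi=o(1)$, independent of $H$, with
$$|\mathbb E_{\sigma_H}Q-Q(\emptyset)|=\Bigl|\sum_{1\le|J|\le d}a_JQ_J(0)\Bigr|\le\xi\|Q\|_{L^1(\bar\nu)}.$$
The Hahn–Banach theorem gives a function $\chi_H$ with $|\chi_H|\le\xi$ and $\mathbb E_{\bar\nu}[\chi_HQ]=\mathbb E_{\sigma_H}Q-Q(\emptyset)$ for all such $Q$. Define
$$\mu_H=\frac{\sigma_H+(\xi-\chi_H)\bar\nu}{1+\xi}.$$
Taking $Q=1$ shows that this is a probability law. Taking monomials gives $\mu_H\{A\supseteq J\}=\xi\bar\nu\{A\supseteq J\}/(1+\xi)$ for $1\le|J|\le d$. So its profile does not depend on $H$. Moreover $\lambda(\mu_H)\ge m/(N(1+\xi))$.

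**Step 3: Average over $H$.** Draw $H$ uniformly and then $A\sim\sigma_H$. Given $A$, its members are equally likely to lie outside $H$, by symmetry. That probability is at most $m/s$, because $|A\setminus H|\le m$ and $|A|\ge s$.

Run a $(d,0)$-selector with the common profile of the $\mu_H$. Its choice is independent of $H$ given $A$. Averaged over $H$, it therefore makes at most $(m^2/s+\xi m)/(1+\xi)$ expected selections outside $H$ per round under $\mu_H$. For every $H$ it makes at least $m/(1+\xi)$ expected selections per round in total.

Thus, for each horizon $T$, some $H$ receives a share of at least $1-m/s-\xi$ of the expected participation under $\mu_H$. There are finitely many $H$, so one of them does this for infinitely many $T$. Keeping only the pairs with exactly one member in $H$ in the definition of $G$ gives
$$G\ge1-\frac ms-\xi-\frac{|H|}N=1-o(1).$$
This proves Theorem 2(b). ∎
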